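# Optimal Relative Error for Differentially Private Range-Count Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavelet and tree methods answer range-count queries under $\epsilon$-differential privacy with error $(\log m)^{\Theta(d)}/\epsilon$, where $d$ is the number of attributes and $m$ is the size of their joint domain. In applications these methods are usually judged by *relative* error, which is measured against the larger of the true answer and a *sanity bound*. How small the sanity bound can be has remained open.

We show that the exponent of $\log m$ in the optimal sanity bound never exceeds 2, and that it equals 2 from four attributes on. Specifically, for every $d\ge4$ and large ordinal domains, a sanity bound of $\Theta(\log^2m/\epsilon)$ is necessary and sufficient to answer all queries with a small constant relative error. The constants do not depend on $d$, and the upper bound holds for any number of tuples. If each query only needs a small expected relative error, the exponent is still at least $2-O(1/d)$. Nominal attributes are provably easier: for a fixed number of balanced binary hierarchies, the optimal bound is $\log m/\epsilon$ up to powers of $\log\log m$. The upper bounds publish a non-negative frequency matrix, in exponential time. The lower bounds apply to every private algorithm.

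## I. Introduction

*It is better to be vaguely right than exactly wrong.* — Carveth Read.

An agency that publishes a table of personal records seldom knows which questions will be asked of it. A common goal is therefore to support all *range-count queries*, which restrict each attribute to an interval or to a node of a hierarchy. Xiao, Wang and Gehrke [1] showed that this goal is compatible with $\epsilon$-differential privacy [2]. Their method, *Privelet*, perturbs the wavelet coefficients of the frequency matrix. With $d$ ordinal attributes and $m$ matrix entries, every answer has variance $O(\log^{3d}m/\epsilon^2)$.

The harm done by an error depends on the size of the answer. An error of 500 is negligible in a count of one million, but it destroys a count of 200. For this reason, an estimate $x$ of a true answer $act$ is commonly scored by

$$|x-act|\,/\,\max\{act,s\}.$$

The *sanity bound* $s$ is, in effect, the smallest population about which the release promises to be informative. The experiments in [1] use this measure, and the conclusions of [1] ask what can be guaranteed for it.

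**Motivation.** Privelet's variance bound gives a sanity bound of order $\log^{3d/2}m/\epsilon$. No bound on additive error can remove $d$ from the exponent, because additive error $(\log m)^{\Omega(d)}$ is unavoidable [3]. The general relative-error method of [6] pays a factor $\sqrt n$ under $\epsilon$-differential privacy, where $n$ is the number of tuples. In the other direction, we know of no earlier lower bound above $\Omega(\log m/\epsilon)$ for constant relative error in fixed dimension, and that bound already holds for one attribute [5]. It was thus unclear whether each further attribute costs a logarithmic factor, or nothing at all.

**Our Contributions.** We show that neither is the case. Table I summarizes the results.

*Table I. The optimal sanity bound, in units of $1/\epsilon$, for fixed $d\ge4$ and a small constant relative error. Nominal attributes have complete binary hierarchies. The bounds containing $O(1/d)$ are for $d\ge68$.*

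| Attributes | Relative error | Lower bound | Upper bound |
|---|---|---|---|
| ordinal | maximum | $\Omega(\log^2m)$ | $O(\log^2m)$ |
| ordinal | expected | $\Omega(\log^{2-O(1/d)}m)$ | $O(\log^2m)$ |
| nominal | maximum | $\Omega(\log m\log\log m)$ | $O(\log m\,(\log\log m)^2)$ |
| nominal | expected | $\Omega(\log m\,(\log\log m)^{1-O(1/d)})$ | $O(\log m\log\log m)$ |

One quantity governs all four rows: $\log m\cdot\log\Delta$, where $\Delta$ is the largest number of queries that cover one matrix entry. Once $d$ is moderately large, we determine the optimal sanity bound for expected relative error $\alpha$ in all parameters:

$$\Theta\!\left(\frac{\log m\cdot\log\Delta}{\alpha^2\epsilon}\right).$$

The lower bounds use two attributes to force the factor $\log m$ and two more to force the factor $\log\Delta$. The main work is to show that the factors multiply. The upper bounds depend on $\Delta$ rather than on the total number of queries, and this is what separates nominal from ordinal data.

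Section II defines the problem and reviews earlier bounds. Section III presents the publishing algorithm. Section IV constructs the hard tables, and Section V derives the lower bounds. Section VI discusses related work, and Section VII lists what remains open. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Problem Definition

A table $T$ has $d$ attributes, each either *ordinal* or *nominal*. A nominal attribute comes with a hierarchy whose leaves are its values. The *frequency matrix* $M$ has one entry $M_i$ for each of the $m\ge16$ combinations of values, and $M_i$ counts the tuples with that combination.

A range-count query selects an interval of each ordinal attribute and the leaves under one node of each hierarchy. We identify a query $q$ with the non-empty set of entries it covers, and write $q(M)=\sum_{i\in q}M_i$. Let $\Delta$ be the largest number of distinct queries covering one entry. A value of an attribute $A$ satisfies at most $|A|^2$ distinct predicates, so $\Delta\le m^2$. If all attributes are nominal, $\Delta$ is at most the product of the numbers of levels in their hierarchies.

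**Definition 1** ([2]). A randomized algorithm is *$\epsilon$-differentially private* if replacing one tuple changes the probability of any set of outputs by a factor of at most $e^\epsilon$. ∎

Replacing $k$ tuples then changes probabilities by a factor of at most $e^{k\epsilon}$. Throughout, $0<\epsilon\le1$ and $0<\alpha\le1$. The letters $c$ and $C$ denote positive absolute constants.

**Definition 2.** For an estimate $\hat q$ of $q(M)$, let $\mathrm{rel}_s(q)=|\hat q-q(M)|/\max\{q(M),s\}$. Let $s_{\exp}(\alpha)$ be the infimum of the $s$ for which some $\epsilon$-differentially private algorithm satisfies

$$\max_q\ \mathbb E[\mathrm{rel}_s(q)]\le\alpha$$

on every table. Define $s_{\max}(\alpha)$ in the same way, with the requirement $\mathbb E[\max_q\mathrm{rel}_s(q)]\le\alpha$. ∎

Clearly $s_{\exp}\le s_{\max}$. We call a schema *uniform* if every attribute has $2^h$ values, and the attributes are either all ordinal or all nominal with complete binary hierarchies.

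### B. Previous Approaches

**Upper bounds.** For fixed $d$, Privelet gives $s_{\exp}=O(\log^{3d/2}m/(\alpha\epsilon))$ on ordinal schemas, and $O(\log^dm/(\alpha\epsilon))$ on uniform nominal schemas. Dwork et al. [4] obtain additive error $O(\log m+(\log n)^{O(d)})/\epsilon$. This helps on sparse tables, but $d$ remains in the exponent. PREM [6] handles arbitrary counting queries with relative error. Its additive term is polylogarithmic under the weaker $(\epsilon,\delta)$-differential privacy, and grows as $\sqrt n$ when $\delta=0$.

**Lower bounds.** Ghazi et al. [5] show that a single binary hierarchy forces an additive term of $\Omega(\log m/\epsilon)$ even when relative error is allowed. The lower bounds in [6] concern specially constructed query families, rather than range-count queries in fixed dimension.

## III. The Cascade Framework

This section presents an algorithm, *Cascade*, that works for any non-empty family of counting queries in which each entry is covered at most $\Delta$ times.

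### A. Overview of Cascade

Cascade works in three steps. It first removes the bulk of every large entry. It then samples a coarse model of the remainder. Finally, it corrects the model in $J$ layers. Later layers follow the data more closely, but they may touch each entry fewer times, which keeps their privacy cost small.

**Moves and batches.** Let $K$ be the smallest power of two with $K\ge\ln m$, and put

$$k=168K/\epsilon,\qquad D=2K\Delta.$$

A *move* is a pair $(q,t)$, where $q$ is a query and $t\in\{\pm2^{-1},\dots,\pm2^{-K}\}$. It *covers* the entries of $q$. At most $D$ moves cover any entry. For a multiset $S$ of moves, let $v(S)=\sum_{(q,t)\in S}t\,\mathbf 1_q\in\mathbb R^m$.

Fix an integer $J$ with $1\le J\le1+\log_2K$. For $1\le j\le J$, let $\ell_j=K/2^{j-1}$.

- A *$j$-batch* is a multiset of $\ell_j$ moves that cover a common entry. There are at most $mD^{\ell_j}$ of them.
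- $\mathcal S_j$ is the family of multisets of moves that cover each entry at most $2\ell_j$ times. Every $S\in\mathcal S_j$ has $\|v(S)\|_\infty\le\ell_j$.
- $S\in\mathcal S_j$ is *crowded* if it contains a $j$-batch.

**Weights and prices.** Put $\beta_j=\max\{(3/2)^j,\,2^j/J\}$ for $0\le j\le J$, and

$$p_0=\ln D+2,\qquad p_j=p_{j-1}+\frac{\ln D+12\cdot2^{j-1}}{\beta_{j-1}}.$$

The weights increase from $\beta_0=1$. Summing geometric series gives

$$\sum_{j=1}^J\beta_j\ell_j\le8K,\qquad p_J\le4\ln D+2+12J^2.\tag{1}$$

**The prior.** Let $\mathrm{clip}$ truncate every coordinate of a vector to $[-3K,2K]$. Start from $\theta=0$ and repeat the following. With probability $1/2$, stop. Otherwise choose a uniformly random 1-batch $B$ and replace $\theta$ by $\mathrm{clip}(\theta+v(B))$. Let $\pi$ be the distribution of the final $\theta$. It has finite support and does not depend on the data.

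**Step 1.** Draw independent Laplace variables $\eta_i$ with density proportional to $e^{-\epsilon|x|/4}$. Set $o_i=\max\{M_i+\eta_i-k/2,\,0\}$, and let $u_i$ be $(M_i-o_i)/k$ truncated to $[1/m,1]$. For $\theta\in\mathbb R^m$, define

$$F_{J+1}(\theta)=\sum_i\big(u_i\theta_i-e^{\theta_i}\big),$$

$$F_j(\theta)=\frac1{\beta_j}\ln\sum_{S\in\mathcal S_j}\exp\Big(\beta_j\big[F_{j+1}(\theta+v(S))-p_j|S|\big]\Big)\qquad(j=J,\dots,1).$$

**Step 2.** Sample $\theta^0$ with probability proportional to $\pi(\theta^0)\,e^{F_1(\theta^0)}$.

**Step 3.** For $j=1,\dots,J$, sample $S_j\in\mathcal S_j$ with probability

$$P_j(S)=\exp\Big(\beta_j\big[F_{j+1}(\theta^{j-1}+v(S))-p_j|S|-F_j(\theta^{j-1})\big]\Big),\tag{2}$$

and set $\theta^j=\theta^{j-1}+v(S_j)$. Output the matrix $M^*$ with entries $M_i^*=o_i+k\exp(\theta^J_i)$.

### B. Privacy Analysis

**Lemma 1.** *Cascade is $\epsilon$-differentially private.*

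*Proof.* Replacing a tuple changes two entries by one each. It suffices to show that changing one entry $M_i$ by one costs $\epsilon/2$.

Releasing $o$ costs $\epsilon/4$ [2]. Given $o$, only $u_i$ changes, by some $\delta$ with $|\delta|\le1/k$. Then $F_{J+1}(\theta)$ changes by exactly $\delta\theta_i$. By backward induction, $F_j(\theta)$ changes by $\delta\theta_i$ up to an error of at most $|\delta|\sum_{l=j}^J\ell_l$.

In the bracket of (2), the two terms $\delta\theta^{j-1}_i$ cancel. The bracket therefore changes by at most $(\ell_j+\ell_j+2\ell_j)|\delta|$. By (1), Step 3 costs at most $32K|\delta|$.

On the support of $\pi$, the function $F_1$ changes by at most $5K|\delta|$. So Step 2 costs at most $10K|\delta|$. The total is at most $\epsilon/4+42K/k=\epsilon/2$. ∎

### C. Utility Analysis

If a query is answered badly, some move on that query increases $F_{J+1}$ by a large amount. We show that such a move is unlikely to exist, provided the last layer has room for it. We then show that every layer very likely has room.

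Call a single move a $(J+1)$-batch. For $1\le j\le J+1$, the *gain* of a $j$-batch $B$ is

$$\Gamma_j(B)=F_j(\theta^{j-1}+v(B))-F_j(\theta^{j-1}).$$

Let $\mathcal N_j$ be the event that $S_j$ is not crowded, and let $\mathcal N_0$ be the sure event.

**Lemma 2.** *For $1\le j\le J+1$ and every $j$-batch $B$,*

$$\mathbb E\Big[\mathbf 1_{\mathcal N_{j-1}}\exp\big(\beta_{j-1}[\Gamma_j(B)-p_{j-1}|B|]\big)\Big]\le1.$$

*Proof.* See Appendix A. ∎

**Lemma 3.** *With probability at least $1-e^{-10K}$, no layer is crowded.*

*Proof.* Fix $j\le J$ and a $j$-batch $B$, and condition on everything before $S_j$. Removing $B$ from a member of $\mathcal S_j$ leaves a member of $\mathcal S_j$. Summing (2) over all $S\supseteq B$ therefore gives

$$\Pr[B\subseteq S_j]\le\min\big\{1,\ e^{\beta_j[\Gamma_j(B)-p_j\ell_j]}\big\}\le e^{\beta_{j-1}[\Gamma_j(B)-p_j\ell_j]}.$$

The second inequality holds because $0<\beta_{j-1}\le\beta_j$. Removing the conditioning and applying Lemma 2,

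$$\Pr[\mathcal N_{j-1}\text{ and }B\subseteq S_j]\le e^{-\beta_{j-1}(p_j-p_{j-1})\ell_j}=D^{-\ell_j}e^{-12K}.$$

Sum over all $j$-batches and all $j$. The probability that there is a first crowded layer is at most $Jme^{-12K}\le e^{-10K}$. ∎

These two lemmas give an error bound that adapts to the answer of each query.

**Theorem 1.** *Let*

$$\sigma=\frac{C\ln m\cdot\ln(\Delta\ln m)}{\epsilon},\qquad\sigma'=\frac{C\ln m\cdot\big(\ln\Delta+(\ln\ln m)^2\big)}{\epsilon}.$$

*On every table, Cascade with $J=1$ satisfies, for every query $q$,*

$$\mathbb E\big(q(M^*)-q(M)\big)^2\le\sigma\,\big(q(M)+\sigma\big).$$

*Cascade with $J=1+\log_2K$ satisfies*

$$\mathbb E\max_q\frac{\big(q(M^*)-q(M)\big)^2}{\sigma'\,\big(q(M)+\sigma'\big)}\le1.$$

*Consequently, $s_{\exp}(\alpha)\le2\sigma/\alpha^2$ and $s_{\max}(\alpha)\le2\sigma'/\alpha^2$.*

*Proof.* See Appendix B. ∎

Since $\Delta\le m^2$ for range-count queries, every schema has $s_{\max}(\alpha)=O(\log^2m/(\alpha^2\epsilon))$.

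## IV. Hard Tables for Range-Count Queries

Fix a uniform schema with $d\ge4$, and let $g=\lfloor d/4\rfloor$, so that $4g\le d\le7g$. We use $g$ pairs of *window attributes* and $g$ pairs of *path attributes*. Any remaining attribute is constant in the data and unrestricted in the queries. The parameters of Section III are not used in Sections IV and V.

The tables consist of *clumps* of identical tuples. The path attributes let an adversary infer the contents of individual windows from the answers to much larger queries. The window attributes ensure that such inferences violate privacy unless the clumps are large.

### A. Window Attributes

Let $b\ge4$ be a power of two with

$$h\ge2^{13}b^2.\tag{3}$$

Put $L=\lfloor h/\log_2b\rfloor$. Then $L\ge h/b\ge2^{13}b$.

A *position* is a tuple of $g$ strings, each with $2L$ digits in base $b$. For an *offset* $j=(j_1,\dots,j_g)\in\{1,\dots,L\}^g$, the *window* of a position consists of digits $j_a+1,\dots,j_a+L$ of string $a$, for every $a$. A window has $N=b^{gL}$ possible values.

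We store a string $z_1\dots z_{2L}$ in one pair of attributes. The leading digits of the first attribute are $z_L,z_{L-1},\dots,z_1$. Those of the second are $z_{L+1},\dots,z_{2L}$. Unused bits are zero. Fixing a window then fixes a prefix of each attribute, which is a valid predicate for both ordinal and nominal attributes.

**Example 1.** With $L=3$, the string $z_1\dots z_6$ is stored as $(z_3z_2z_1,\ z_4z_5z_6)$. The window $z_2z_3z_4$ is fixed by the prefixes $z_3z_2$ and $z_4$. ∎

A *group* is a sequence of $N$ independent uniform positions. Its *load* $x_{j,w}$ is the number of its positions whose window at offset $j$ equals $w$. Each load has the distribution $\mathrm{Bin}(N,1/N)$, with mean 1.

The next lemma limits what can be learned about the loads, even when the privacy parameter is proportional to the length of a position.

**Lemma 4.** *Let $\epsilon_0=gL/(2^{12}b)$. Suppose an algorithm maps a group to numbers $\varphi_{j,w}\in[-1,1]$, and is $\epsilon_0$-differentially private with respect to replacing one position. Then*

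$$\mathbb E\,\Big|\operatorname{avg}_{j,w}\ (x_{j,w}-1)\,\varphi_{j,w}\Big|\le2\,(4/b)^{g/4}.$$

*Proof.* See Appendix C. ∎

### B. Path Attributes

Put $r=h$ in the ordinal case and $r=\lfloor\log_2(h+1)\rfloor$ in the nominal case. In both cases $2^{rd}\le\Delta\le2^{2rd}$, so

$$gr\le\ln\Delta\le10gr.\tag{4}$$

Every attribute has non-empty nested predicates $P_1\subsetneq\dots\subsetneq P_{2^r}$: take initial intervals, or nodes on a leaf-to-root path. Choose values $y_i\in P_i\setminus P_{i-1}$, where $P_0=\emptyset$.

With each pair of path attributes we associate an auxiliary complete binary tree of depth $r$, with leaves numbered $1,\dots,2^r$. A node whose leaves are $i,\dots,i'$ is stored as the pair of values $(y_i,\ y_{2^r+1-i'})$. A leaf $l$ defines the pair of predicates $(P_l,\ P_{2^r+1-l})$. The stored node satisfies these predicates exactly when $i\le l\le i'$, that is, when it lies on the path to $l$.

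On the other $g-1$ pairs of path attributes, the node takes the values $(y_1,y_1)$. These satisfy the predicates of every leaf.

### C. The Random Table

Let $\rho\ge1$ be an integer, and put $k=\lfloor\epsilon_0/\epsilon\rfloor$. Since $\epsilon_0\ge2$ and $\ln m\le7gh$,

$$k\ge\frac{\ln m}{2^{16}\,b^2\,\epsilon}.\tag{5}$$

Attach $\rho$ independent groups to every non-root node of each of the $g$ trees. For every position in every group, insert a clump of $k$ identical tuples that store the position and the node.

Let $\lambda$ be a choice of one leaf in each tree. Its paths carry $R=\rho gr$ groups. The triple $(j,w,\lambda)$ defines a range-count query with answer $k\,Y_{j,w}(\lambda)$, where

$$Y_{j,w}(\lambda)=\sum_{\gamma\text{ on }\lambda}x^\gamma_{j,w}$$

and $x^\gamma$ denotes the loads of group $\gamma$. This is a sum of $R$ independent loads. We write $k\,\hat Y_{j,w}(\lambda)$ for the estimate published by an $\epsilon$-differentially private algorithm.

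A *test for $\gamma$* is a family of numbers $\varphi_{j,w}\in[-1,1]$ computed from the published estimates and from the groups other than $\gamma$. Condition on those other groups. Replacing one position of $\gamma$ replaces $k$ tuples, and $k\epsilon\le\epsilon_0$. By Lemma 4, every test for $\gamma$ satisfies

$$\mathbb E\,\Big|\operatorname{avg}_{j,w}\ (x^\gamma_{j,w}-1)\,\varphi_{j,w}\Big|\le2\,(4/b)^{g/4}.\tag{6}$$

## V. Lower Bounds on the Sanity Bound

Both lower bounds turn an overly accurate algorithm into a test that violates (6).

### A. Maximum Relative Error

**Theorem 2.** *Consider a uniform schema with $d\ge4$ and $h\ge C$, and let $\alpha\le10^{-3}$. Suppose an $\epsilon$-differentially private algorithm has $\max_q\mathrm{rel}_s(q)\le2\alpha$ with probability at least $1/2$ on every table. Then*

$$s\ge c\,\frac{\ln m\cdot\ln\Delta}{\alpha\epsilon}.$$

*By Markov's inequality, the same lower bound holds for $s_{\max}(\alpha)$.*

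*Proof.* Take $\rho=1$ and $b=2^{22}$. Then $R=gr$, condition (3) holds for large $C$, and the right side of (6) is at most $1/16$. Assume $s\le kR/(1000\alpha)$. We derive a contradiction, and the theorem then follows from (4) and (5).

*Estimating a load.* Regard $\lambda$ as a string of $R$ bits that lists its $g$ paths in turn. A non-empty prefix $\nu$ ends at a node of one of the trees, and so names a group $\gamma(\nu)$. Let $\nu'$ be $\nu$ with its last bit flipped. Every extension of $\nu$ carries $\gamma(\nu)$ exactly once, and no extension of $\nu'$ carries it.

Fix $(j,w)$ and omit these subscripts. Put

$$e(\lambda)=\hat Y(\lambda)-Y(\lambda),\qquad\mu(\nu)=\max_{\lambda\text{ extends }\nu}e(\lambda),\qquad\hat x^\nu=\mu(\nu)+x^{\gamma(\nu)}-\mu(\nu').$$

The load $x^{\gamma(\nu)}$ cancels in $\mu(\nu)+x^{\gamma(\nu)}$, and it does not occur in $\mu(\nu')$. Hence $\hat x^\nu$ can be computed from the published estimates and the other groups.

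The value of $\mu$ at the parent of $\nu$ is

$$\tfrac12\big(\mu(\nu)+\mu(\nu')\big)+\tfrac12\,|\mu(\nu)-\mu(\nu')|.$$

Following [7], we average this identity over each level and add up the levels:

$$\sum_{t=1}^R\ \operatorname{avg}_{|\nu|=t}\big|\hat x^\nu-x^{\gamma(\nu)}\big|=2\Big(\max_\lambda e(\lambda)-\operatorname{avg}_\lambda e(\lambda)\Big)\le4\max_\lambda|e(\lambda)|.\tag{7}$$

*Bounding the error.* A load $x$ has $\mathbb E\exp(x)\le\exp(1.72)$. By Jensen's inequality,

$$\mathbb E\max_\lambda Y(\lambda)\le\ln\big(2^R\exp(1.72R)\big)\le3R.$$

Let $\mathcal E$ be the event that all relative errors are at most $2\alpha$. Then

$$\mathbb E\big[\mathbf 1_{\mathcal E}\max_\lambda|e(\lambda)|\big]\le2\alpha\,(3R+s/k)\le0.008R.\tag{8}$$

*The test.* The numbers $\varphi^\nu_{j,w}=-\mathbf 1[\hat x^\nu_{j,w}<1/2]$ form a test for $\gamma(\nu)$. For every integer $x\ge0$ and every real $\hat x$, checking the cases $x=0$ and $x\ge1$ gives

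$$(1-x)\,\mathbf 1[\hat x<1/2]\ \ge\ \mathbf 1[x=0]-2|\hat x-x|.\tag{9}$$

Let $Z^\nu$ be the fraction of pairs $(j,w)$ at which $\gamma(\nu)$ has load zero. Its mean is $(1-1/N)^N\ge1/3$. Replacing one position changes $Z^\nu$ by at most $1/N$, so its variance is at most $1/N$ by the Efron–Stein inequality. Hence

$$\mathbb E[\mathbf 1_{\mathcal E}Z^\nu]\ge1/6-N^{-1/2}\ge0.16.$$

Choose the length of $\nu$ uniformly from $\{1,\dots,R\}$, and then choose $\nu$ uniformly. By (7)–(9), on average over $\nu$,

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\operatorname{avg}_{j,w}\big(x^{\gamma(\nu)}_{j,w}-1\big)\varphi^\nu_{j,w}\Big]\ge0.16-\frac8R\cdot0.008R=0.096.$$

This exceeds $1/16$, so some $\nu$ violates (6). ∎

### B. Expected Relative Error

If only the expected error of each query is bounded, the maximum $\mu(\nu)$ may be determined by a few bad answers. We replace it by a weighted average over the leaves, in which paths with high loads receive more weight. The resulting test has only an inverse-polynomial correlation with the loads. This suffices when $g$ is large, because the right side of (6) decays exponentially in $g$.

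**Theorem 3.** *Consider a uniform schema with $d\ge4$. Let $\alpha\le10^{-3}$ and $R_0=\ln\Delta/\alpha^2$. If $h\ge C\,R_0^{16/g}$, then*

$$s_{\exp}(\alpha)\ge c\,\frac{\ln m}{\epsilon}\,R_0^{\,1-16/g}.$$

*Proof.* See Appendix D. ∎

### C. Ordinal Attributes vs. Nominal Attributes

**Corollary 1.** *Consider a uniform schema with $d\ge4$ and $h\ge C$, and let $\alpha\le10^{-3}$.*

1. *For ordinal attributes and fixed $\alpha$, we have $s_{\max}(\alpha)=\Theta(\log^2m/\epsilon)$, with constants independent of $d$.*
2. *If $d\ge\ln(\ln\Delta/\alpha^2)$, then $s_{\exp}(\alpha)=\Theta\big(\log m\cdot\log\Delta/(\alpha^2\epsilon)\big)$, with absolute constants. For ordinal attributes the same holds for $s_{\max}(\alpha)$.*
3. *For fixed $d$ and $\alpha$, the bounds of Table I hold as $h\to\infty$.*

*Proof.* In the ordinal case, $m\le\Delta\le m^2$. In the nominal case, $\Delta=(h+1)^d\ge\ln m$. In both cases, therefore, $\ln(\Delta\ln m)\le2\ln\Delta$.

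Part 1 follows from Theorems 1 and 2. In part 2 we have $R_0^{16/g}\le e^{112}$, so Theorem 3 applies and matches Theorem 1. For part 3, note that $\ln\Delta=\Theta(\log\log m)$ in the nominal case. Also $R_0=O(h)$ in both cases, so the hypothesis of Theorem 3 holds for large $h$ whenever $g\ge17$. ∎

Thus, for fixed $d\ge4$, ordinal attributes require a larger $s_{\max}$ than binary hierarchies on the same domain, by a factor of $\Omega(\log m/(\log\log m)^2)$. Privelet has better variance bounds on nominal attributes than on ordinal ones. For relative error, we now see that such a gap persists between the optimal algorithms.

## VI. Related Work

Relative error has long guided the design and evaluation of private histograms, for example in iReduct [17] and in spatial decompositions [18]. The closest theoretical works are [5], on a single hierarchy, and PREM [6], on general counting queries. PREM also charges privacy loss to individual entries, and it runs in time polynomial in the sizes of the domain and the query family. For purely additive error, Fitzsimons [9] and Zou [10] recently achieved error $O(\sqrt{n\log m\log|Q|/\epsilon})$ for any family $Q$ of counting queries. Theorem 1 has a similar form, with the answer of the query in place of $n$, and with $\log\Delta+(\log\log m)^2$ in place of $\log|Q|$.

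Cascade draws on the exponential mechanism [11], on multiplicative updates [12], and on private posterior sampling [13]. The function $F_{J+1}$ is a Poisson log-likelihood. A distribution over whole sequences of multiplicative updates also appears in [9]. The recursion defining $F_j$ has the same form as the Parisi recursion for spin glasses. What is specific to Cascade is the capacity of each layer and the argument of Lemma 3, which together make the bound depend on $\Delta$.

Bairaktari, Dahl and Larsen [7] and Harrison and Leeman [8] proved tight additive lower bounds for one-dimensional prefix sums. Those bounds use queries whose answers are far larger than the error, so they do not constrain constant relative error. The telescoping of subtree maxima in (7) is taken from [7]. Clumps are standard in packing arguments [14]. Lemma 4 is in the tradition of Roth's orthogonal function method [16]. The reweighting in Theorem 3 is related to the tilting used in fingerprinting arguments [19]. Four dimensions also suffice for the tight lower bound of Pach and Tardos on $\varepsilon$-nets for boxes [20], which suggested looking for a hard instance in that dimension.

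## VII. Conclusions

We have shown that the optimal sanity bound for range-count queries is $\Theta(\log^2m/\epsilon)$ for four or more large ordinal attributes. In general, it is governed by $\log m\cdot\log\Delta$. The growth of the exponent with $d$, which is unavoidable for additive error, does not occur for relative error.

These results concern what is statistically possible. Cascade takes exponential time as described, and our constants are very large, so we report no experiments. An efficient algorithm with the same guarantee is the main open problem. We also leave open the cases $d=2$ and $d=3$, the exact exponent for expected error at fixed $d$, and a factor of $\log\log m$ for maximum error on nominal data.

## Appendix

### A. Proof of Lemma 2

Condition on Step 1, so that $u$ is fixed.

*The case $j\ge2$.* Condition also on $\theta^{j-2}$. If $S\in\mathcal S_{j-1}$ is not crowded, it covers each entry fewer than $\ell_{j-1}$ times. Since $|B|\le\ell_{j-1}$, the multiset sum $S+B$ also lies in $\mathcal S_{j-1}$. When $S_{j-1}=S$, equation (2) gives

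$$P_{j-1}(S)\,\exp\big(\beta_{j-1}[\Gamma_j(B)-p_{j-1}|B|]\big)=P_{j-1}(S+B).$$

The map $S\mapsto S+B$ is injective, so these terms sum to at most 1.

*The case $j=1$.* We first show that $F_1(\mathrm{clip}\,\theta)\ge F_1(\theta)$ for every $\theta$. The value $F_1(\theta)$ is a fixed increasing function of the numbers $F_{J+1}(\theta+v)$, where $v$ ranges over the sums $v(S_1)+\dots+v(S_J)$. All such $v$ have $\|v\|_\infty\le2K$.

The function $t\mapsto u_it-e^t$ increases up to $\ln u_i\in[-K,0]$ and decreases afterwards. If $\theta_i<-3K$, clipping raises $\theta_i+v_i$ to a value at most $-K$. If $\theta_i>2K$, clipping lowers $\theta_i+v_i$ to a value at least $0$. In neither case does $F_{J+1}(\theta+v)$ decrease, which proves the claim.

By construction, $\pi$ is the equal mixture of the point mass at $0$ and the distribution of $\mathrm{clip}(\theta+v(B'))$, where $\theta\sim\pi$ and $B'$ is an independent uniform 1-batch. There are at most $mD^K$ such batches. Hence

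$$\sum_\theta\pi(\theta)\,e^{F_1(\theta+v(B))}\le\sum_\theta\pi(\theta)\,e^{F_1(\mathrm{clip}(\theta+v(B)))}\le2mD^K\sum_\theta\pi(\theta)\,e^{F_1(\theta)}.$$

Dividing by the last sum gives $\mathbb E\,e^{\Gamma_1(B)}\le2mD^K\le e^{p_0K}$. This is the lemma, since $\beta_0=1$ and $|B|=K$. ∎

### B. Proof of Theorem 1

*The error of Step 1.* We have $M_i-o_i=\min\{M_i,\ k/2-\eta_i\}$. Therefore

$$|M_i-o_i-ku_i|\le k/m+(|\eta_i|-k/2)_+,\qquad ku_i\le M_i+k/m.$$

Let $\xi=\sum_i(|\eta_i|-k/2)_+$. Then

$$(\mathbb E\,\xi^2)^{1/2}\le m\cdot(4\sqrt2/\epsilon)\,e^{-k\epsilon/16}\le k.$$

For a query $q$, write $a=\sum_{i\in q}u_i$ and $y=\sum_{i\in q}\exp(\theta^J_i)$. We obtain

$$|q(M^*)-q(M)|\le k|a-y|+k+\xi,\qquad ka\le q(M)+k.\tag{10}$$

*Small gains imply small error.* Suppose every move on $q$ has gain at most $\Gamma$, where $\Gamma\ge1$. The gain of $(q,t)$ is

$$ta-(e^t-1)y\ \ge\ t(a-y)-t^2y.$$

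Take $t=\pm\tau$ with $\tau\in\{2^{-1},\dots,2^{-K}\}$, and use $y\le a+|a-y|$. This gives $|a-y|\le2\Gamma/\tau+2\tau a$.

Let $\tau^*=\min\{1/2,\sqrt{\Gamma/a}\}$. Since $a\le m\le e^K$, we have $\tau^*\ge2^{-K}$. So we can choose $\tau\in(\tau^*/2,\tau^*]$, and then

$$|a-y|\le8\Gamma+6\sqrt{\Gamma a}.\tag{11}$$

*The gains are small.* If $J=1$, consider the $2K\le D$ moves on one fixed query. If $J=1+\log_2K$, consider all moves. There are at most $mD$ of them, and in this case $\beta_J\ge2K/J$. In either case, the number $W$ of moves considered satisfies $(\ln W)/\beta_J\le\ln D+J$.

Put $\Lambda=5\ln D+15J^2$. By (1), $\Lambda\ge p_J+(\ln W)/\beta_J$. Let $\Gamma$ be the maximum of $\Lambda$ and the gains of the moves considered. Lemma 2 with $j=J+1$, Markov's inequality and a union bound give

$$\Pr[\mathcal N_J\text{ and }\Gamma>\Lambda+t]\le e^{-t}\qquad(t\ge0).$$

Hence $\mathbb E[\mathbf 1_{\mathcal N_J}\Gamma^2]\le\Lambda^2+2\Lambda+2\le2\Lambda^2$.

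*Combining the bounds.* Put $\sigma_0=k\Lambda$. We always have $\theta^J_i\le4K$, and so $|a-y|\le e^{5K}$. By (10) and (11), every query considered satisfies

$$\frac{|q(M^*)-q(M)|}{\sqrt{\sigma_0\,(q(M)+\sigma_0)}}\le\frac{14\,\Gamma}{\Lambda}\,\mathbf 1_{\mathcal N_J}+e^{5K}\big(1-\mathbf 1_{\mathcal N_J}\big)+1+\frac\xi k.$$

The right side is the same for all queries considered. By Lemma 3, its $L^2$ norm is at most $14\sqrt2+3<23$. Both error bounds of the theorem therefore hold with $23^2\sigma_0$ in place of $\sigma$ or $\sigma'$. This quantity has the stated order for each of the two choices of $J$.

Finally, let $s=2\sigma/\alpha^2$. Then $\sqrt{\sigma(q(M)+\sigma)}\le\alpha\max\{q(M),s\}$, and the Cauchy–Schwarz inequality gives the bound on $s_{\exp}$. The same argument with $\sigma'$ gives the bound on $s_{\max}$. ∎

### C. Proof of Lemma 4

We use the following inequality [15, Theorem 2.1]. If $p\ge2$ and $f_1,\dots,f_L$ are martingale differences, then

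$$\Big\|\sum_lf_l\Big\|_p^2\le(p-1)\sum_l\|f_l\|_p^2.\tag{12}$$

For each offset $j$, consider the $N$-dimensional space of functions of the window, with inner product $\langle f,f'\rangle=\operatorname{avg}_wf(w)f'(w)$. It contains $\varphi_j=(\varphi_{j,w})_w$ and $x_j-1=(x_{j,w}-1)_w$. The quantity to be bounded is $\mathbb E\,|\operatorname{avg}_j\langle x_j-1,\varphi_j\rangle|$.

Let $E_{j,a}$ average a function over digit $j_a+L$ of string $a$. For $A\subseteq\{1,\dots,g\}$, put

$$\Pi_{j,A}=\prod_{a\in A}(I-E_{j,a})\prod_{a\notin A}E_{j,a}.$$

These are mutually orthogonal projections that sum to $I$. The rank of $\Pi_{j,A}$ is at most $Nb^{-(g-|A|)}$, and $\|\Pi_{j,A}\varphi_j\|_\infty\le2^g$. We split $\varphi_j$ according to the size of $A$.

*Small sets.* Let $\Pi_j$ be the sum of the $\Pi_{j,A}$ with $|A|<g/2$. Its rank is at most $N2^gb^{-g/2}$. The multinomial vector $x_j$ has covariance matrix $I-\mathbf 1\mathbf 1^{\top}/N\preceq I$. Hence

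$$\mathbb E\,\|\Pi_j(x_j-1)\|_2^2\le2^gb^{-g/2}.$$

Since $\|\varphi_j\|_2\le1$, the Cauchy–Schwarz inequality gives $\mathbb E\,|\langle x_j-1,\Pi_j\varphi_j\rangle|\le(4/b)^{g/4}$.

*Large sets.* Fix $A$ with $|A|\ge g/2$. View functions of a window as functions of a position, and put $\Phi_A=\operatorname{avg}_j\Pi_{j,A}\varphi_j$. Each term has mean zero because $A\ne\emptyset$. If the group is $X_1,\dots,X_N$, it follows that

$$\operatorname{avg}_j\langle x_j-1,\Pi_{j,A}\varphi_j\rangle=\frac1N\sum_{i=1}^N\Phi_A(X_i).$$

First fix the output $\varphi$, and take norms over a uniform position. For $a\in A$, the function $\Pi_{j,A}\varphi_j$ does not depend on the digits of string $a$ after digit $j_a+L$, and it has mean zero in that digit. Both properties survive summation over other coordinates of $j$. Such sums, indexed by $j_a$, are therefore martingale differences, for the filtration that reveals the other strings first and then the digits of string $a$ in order.

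Let $p=L/(2^{12}b)$, so that $2\le p\le L$. Apply (12) once for each $a\in A$, and the triangle inequality for the other coordinates of $j$. This gives

$$\|\Phi_A\|_p\le2^g(p/L)^{|A|/2}\le2^g(p/L)^{g/4}.$$

Now let $\Phi'_A$ be computed from the output on the group in which $X_i$ is replaced by a fresh uniform position. Then $\Phi'_A$ is independent of $X_i$. Differential privacy gives

$$\mathbb E\,|\Phi_A(X_i)|^p\le e^{\epsilon_0}\,\mathbb E\,|\Phi'_A(X_i)|^p.$$

Since $\epsilon_0=gp$, we obtain $\mathbb E\,|\Phi_A(X_i)|\le(2e)^g(p/L)^{g/4}$. There are at most $2^g$ sets $A$, so together they contribute at most

$$(4e)^g\,(2^{12}b)^{-g/4}\le(4/b)^{g/4}.$$

Adding the contributions of small and large sets proves the lemma. ∎

### D. Proof of Theorem 3

Take $\rho=\lfloor(1000\alpha)^{-2}\rfloor$, $\kappa=1/(2\sqrt\rho)$ and $R=\rho gr$. By (4), $cR_0\le R\le R_0$. Let $b$ be the smallest power of two greater than $2^{18}R^{8/g}$. For large $C$, the hypothesis on $h$ implies both (3) and $gr\ge4096$.

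Suppose an algorithm has $\mathbb E[\mathrm{rel}_s(q)]\le\alpha$ for all tables and all queries, with $s\le kR$. We derive a contradiction. The theorem then follows from (5), since $b^2\le2^{38}R_0^{16/g}$.

*Reweighting a path.* Let $\omega(x)=1+\kappa(x-1)$. For a load $x$, we have $\omega(x)\ge0$, $\mathbb E\,\omega(x)=1$ and $\mathbb E\,\omega(x)^2\le1+\kappa^2$. Reweighting the distribution of $x$ by $\omega$ gives a mixture: $\mathrm{Bin}(N,1/N)$ with probability $1-\kappa$, and $1+\mathrm{Bin}(N-1,1/N)$ with probability $\kappa$. This mixture has mean in $[1+\kappa/2,\,2]$ and variance at most 2.

Fix $(j,w,\lambda)$. We compare the original distribution of the table with the one reweighted by $\prod_{\gamma\text{ on }\lambda}\omega(x^\gamma_{j,w})$. The sum $Y=Y_{j,w}(\lambda)$ has mean $R$ under the first, and mean in $[R+\kappa R/2,\ 2R]$ under the second. Under both, Chebyshev's inequality gives

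$$\Pr\big[|Y-\mathbb EY|\ge\kappa R/8\big]\le\frac{128}{\kappa^2R}=\frac{512}{gr}\le\frac18.$$

The accuracy guarantee holds for every table. So under both distributions, $\mathbb E\,|\hat Y-Y|\le\alpha(\mathbb EY+s/k)\le3\alpha R$, and

$$\Pr\big[|\hat Y-Y|\ge\kappa R/8\big]\le48\alpha\sqrt\rho\le\frac18.$$

Hence the bit $\psi=\mathbf 1[\hat Y>R+\kappa R/4]$ has mean at most $1/4$ under the original distribution, and at least $3/4$ under the reweighted one. From now on, all expectations use the original distribution.

*Isolating one group.* List the $R$ groups on $\lambda$ by tree, then from top to bottom, and then by their index within a node. Let $x_t$ be the load at $(j,w)$ of the $t$-th group in this list. With $j$, $w$ and $\lambda$ independent and uniform, put

$$H_t=\mathbb E\Big[\psi\prod_{t'\ge t}\omega(x_{t'})\Big]\qquad(1\le t\le R+1).$$

We have shown that $H_1-H_{R+1}\ge1/2$. So for some $t$,

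$$\frac1{2R}\le H_t-H_{t+1}=\kappa\ \mathbb E\Big[(x_t-1)\,\psi\prod_{t'>t}\omega(x_{t'})\Big].$$

For a group $\gamma$ that can occur in place $t$, let $\operatorname{avg}_{\lambda\mid\gamma}$ denote the average over the $\lambda$ whose $t$-th group is $\gamma$. Define

$$V_{j,w}=\operatorname{avg}_{\lambda\mid\gamma}\ \psi\prod_{t'>t}\omega(x_{t'}),\qquad W_{j,w}=\operatorname{avg}_{\lambda\mid\gamma}\ \prod_{t'>t}\omega(x_{t'}).$$

Since $\kappa\le1/2$, we can fix $\gamma$ so that

$$\mathbb E\,\operatorname{avg}_{j,w}\ (x^\gamma_{j,w}-1)\,V_{j,w}\ge1/R.\tag{13}$$

The numbers $V_{j,w}$ are computed from the published estimates and the groups other than $\gamma$. Moreover $0\le V_{j,w}\le W_{j,w}$, and $W_{j,w}$ is independent of the group $\gamma$.

*Bounding the weights.* Expand $W_{j,w}^2$ as an average over two independent choices $\lambda$ and $\lambda'$. A group that occurs in only one of the two products contributes a factor 1 to the expectation. The groups of a node shared by both contribute at most $(1+\kappa^2)^\rho\le e^{1/4}\le4/3$.

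The shared nodes that matter are the node of $\gamma$, the shared nodes below it, and the shared nodes in later trees. In each of these trees, not counting the node of $\gamma$, at least $i$ nodes are shared with probability at most $2^{-i}$. The trees are independent. Therefore

$$\mathbb E\,W_{j,w}^2\le\frac43\Big(\sum_{i\ge0}2^{-i-1}(4/3)^i\Big)^g=\frac43\Big(\frac32\Big)^g\le2^g.$$

*The test.* Let $U=2^{g+1}R$ and $\varphi_{j,w}=\min\{V_{j,w},U\}/U$. This is a test for $\gamma$. Truncating $V$ at $U$ lowers the left side of (13) by at most

$$\mathbb E\,|x^\gamma_{j,w}-1|\cdot\mathbb E\,(W_{j,w}-U)_+\le\frac{2^g}U=\frac1{2R}.$$

Hence

$$\mathbb E\,\operatorname{avg}_{j,w}\ (x^\gamma_{j,w}-1)\,\varphi_{j,w}\ge\frac1{2RU}=2^{-g-2}R^{-2}.$$

By the choice of $b$, the right side of (6) is strictly less than $2^{1-4g}R^{-2}\le2^{-g-2}R^{-2}$. This contradicts (6). ∎
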